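# The Cost of Privately Computing a k-nn Classifier in One Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kantarcıoğlu and Clifton gave a private protocol for distributed $k$-nn classification and asked whether the cost of privacy can be proved unavoidable. We prove that it can when each of $n$ sites sends one message to an untrusted receiver and privacy is information-theoretic. Correctness and privacy may each fail by 1%. With $m$-bit distances and $q$-bit classes, a record takes $m+q$ bits in the clear. Privately classifying by the nearest neighbor, with ties resolved by class, takes $\Omega(\min\{2^{m+q},\sqrt{\log n}\})$ bits per site. We match the first term, so the cost is $\Theta(2^{m+q})$ once $n$ exceeds a bound doubly exponential in $m+q$. The vote among the neighbors is expensive with far fewer sites. For large odd $k\le n$ it takes $\Omega(\min\{2^q,\sqrt k\})$ bits per site, even if each site has one record. In particular, data of total length $O(n\log n)$ can require $\Omega(n^{3/2})$ bits of communication.

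## 1 Introduction

Private data mining protocols usually communicate much more than it would take to collect the data in one place. A protocol alone cannot tell us whether this is due to its design or to privacy itself. For that we need lower bounds.

Suppose many clinics each compare a new patient with their own records, and an outside service is to learn only the diagnosis favored by the $k$ closest records. Kantarcıoğlu and Clifton [1] solved this problem with an untrusted, non-colluding site and $O(n^2k^2)$ secure comparisons. Their reference point was the insecure protocol in which every site sends the distances and classes of its closest records. They ended by asking for a proof that privacy must cost something.

This paper gives such a proof in the model of Feige, Kilian and Naor [2], from which [1] takes its untrusted site. The sites share randomness and each sends one message. The receiver has unlimited computing power and may learn only the class. The protocol of [1] lies outside this model, since it uses public-key encryption and interaction between all pairs of sites.

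Classification has two steps, selecting the neighbors and taking their vote. Either one can force a site's message to be exponentially longer than its record. Let distances have $m$ bits and classes $q$ bits, and allow correctness and privacy errors of $1/100$.

- **Selection.** For any rule for breaking ties, the average message has $\Omega(q\min\{2^m,\sqrt{\log n}\})$ bits. If ties are resolved by class, it has $\Omega(\min\{2^{m+q},\sqrt{\log n}\})$ bits. These bounds hold for every $k$, provided a site may hold $k$ records. For $k=1$ both are tight when $n$ is large enough for the first term to be the minimum.
- **Voting.** For large odd $k\le n$, the average message has $\Omega(\min\{2^q,\sqrt k\})$ bits, even with one record per site. If the privacy error is at most $k^{-\gamma}$ and $2^q\le k^{1/2-\gamma}$, for a fixed $\gamma>0$, it has $\Omega(2^q\log k)$ bits.

Both proofs imagine giving the receiver the messages that some sites would have sent on other inputs. The receiver can then run many classifications on the same data. Privacy promises nothing about this experiment, but the extra messages are few, so they reveal little about a much larger group of sites. We use that fact to show that each additional classification draws new information from the single message of a typical site. That message must therefore be long.

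Section 2 reviews earlier work. Section 3 defines the problem, gives a protocol and proves the two lower bounds. Section 4 compares the resulting costs with those of insecure classification, and extends the selection bound to sites that first talk to a few other sites.

## 2 Related Work

Protocols in the model of [2] are called *private simultaneous messages* protocols. For two parties, Applebaum et al. [3] proved that a random function requires about one and a half times the total input length. For many parties, Ball et al. [4] and Ball and Randolph [5] obtained bounds nearly quadratic in the number of parties by adapting Nečiporuk's method of counting subfunctions. Holmgren and Wu [6] give further improved bounds for parties with one-bit inputs. The nearest neighbor rule has few subfunctions, since a group of sites matters only through its best record.

Classification is symmetric in the sites. Eriguchi [7] relates the worst-case cost of symmetric functions to that of general functions. Closest to our work, Ball, Crawford-Kahrl, Podolskii and Prior [8] use extremal combinatorics to bound the cost of particular symmetric functions of $n$ bits. They prove that majority requires $\Omega(n\log n)$ bits in total. Majority is $k$-nn classification with $k=n$ and two classes, and theirs is the strongest earlier bound we know of for our problem. Our voting bound has the same order for two classes and rises to $\Omega(n^{3/2})$ with more classes. No symmetric Boolean function of $n$ bits is this hard, since all have protocols with $n^{1+o(1)}$ bits [9].

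For interactive protocols, Damgård, Larsen and Nielsen [10] prove that security against coalitions of almost half the parties has a price. Our bounds involve no collusion.

Computing a maximum by securely adding unary encodings is a known technique [11, 12]. Protocol 1 only adds a random shift to it. The new result is that, for sufficiently many sites, no one-round protocol does better by more than a constant factor.

Our proofs borrow three ideas. Handing the receiver several messages of the same site comes from [4]. Moving between inputs while a partial transcript keeps its distribution is an argument in the style of Data, Prabhakaran and Prabhakaran [13]. Charging a sequence of secrets to the same shares recalls Csirmaz's bound for secret sharing [14]. In secret sharing, the definition guarantees secrecy for each set of shares that the proof needs. Here no such guarantee covers two messages of one site, and the main work is to do without it.

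## 3 One-Round Secure k-nn Classification

The query is public, so a record can be identified with its distance $d\in\{0,\dots,2^m-1\}$ from the query and its class $c\in\{0,\dots,2^q-1\}$, where $m,q\ge1$. Each site $S_1,\dots,S_n$ holds a nonempty list of records. The *result* is the most frequent class among the $k$ nearest records. We treat ties in two ways.

- In the *strict* problem, an input is *admissible* if its set of $k$ nearest records and their most frequent class are both unique. Nothing is required on other inputs. A lower bound for this problem applies to every tie-breaking rule.
- In the *ranked* problem, a record has *score* $(2^m-1-d)2^q+c$, and the neighbors are the $k$ records of highest score. An input is admissible if their most frequent class is unique. For $k=1$ every input is admissible.

The sites share a random variable $\omega$, which has finite range and is independent of the inputs. On input $x_i$, site $S_i$ sends a string $A_i(x_i)\in\{0,1\}^{\ell_i}$, determined by $x_i$ and $\omega$, to the receiver $C$. The receiver also gets, free of charge, a string $\sigma$ of any length determined by $\omega$. Its *view* is $(\sigma,A_1(x_1),\dots,A_n(x_n))$. Private coins and correlated setup are special cases of this arrangement.

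An *$(\varepsilon,\delta)$-protocol* satisfies two conditions:

- On every admissible input, $C$ computes the result from its view with probability at least $1-\delta$.
- On any two admissible inputs with the same result, the views have total variation distance at most $\varepsilon$.

Its *cost* is the average message length $L=\frac1n\sum_i\ell_i$.

Logarithms are to base 2, and $h$ is the binary entropy function, so $h(1/100)<0.081$. We use standard facts about entropy, including the inequalities of Fano and Pinsker [15]. The following lemma turns privacy into a bound on information.

**Lemma 1.** *Let $X$ be uniform on a set of size $2^b$. If the conditional distributions of $Y$ given $X=x$ are pairwise within distance $\eta$, then $I(X;Y)\le\eta b$.*

*Proof.* Let $b=1$. The best guess for $X$ from $Y$ errs with probability at least $(1-\eta)/2$. Since $h(z)\ge2\min\{z,1-z\}$, we get $H(X\mid Y)\ge1-\eta$. For general $b$, apply the chain rule to the bits of $X$. Given the earlier bits, the two values of the next bit yield mixtures of the original distributions, and these are again within distance $\eta$. $\square$

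### 3.1 The Algorithm

Let $k=1$. With masks whose exclusive-or is zero, the sites can reveal the exclusive-or of their vectors and nothing else. If each site fills a vector with random blocks up to its score, the combined vector is random up to the highest score. This discloses the winning distance along with the class. A secret shift by a multiple of $2^q$ hides the distance.

**Protocol 1** One-round ranked 1-nn classification

*Require:* $G=\lceil2^m/\varepsilon\rceil$. Vectors have $2^q(2^m+G)$ blocks of $\lceil\log(1/\delta)\rceil$ bits, numbered from 0. The sites share a uniform $s\in\{0,\dots,G-1\}$ and vectors $\rho_1,\dots,\rho_n$ that are uniform subject to $\bigoplus_i\rho_i=0$.

1. Site $S_i$ finds its highest score $v_i$.
2. It forms a vector $y_i$ whose blocks $0,\dots,v_i+2^qs$ are independent and uniform, and whose other blocks are zero.
3. It sends $y_i\oplus\rho_i$ to $C$.
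4. $C$ takes the exclusive-or of the messages and outputs the index of the last nonzero block modulo $2^q$, or 0 if there is none.

*Example 1.* Let $m=2$ and $q=1$, and let three sites hold $(d,c)=(2,1),(1,0),(3,1)$. Their scores are 3, 4 and 1. If $s=5$, the combined vector is random through block 14. Unless that block is zero, $C$ outputs class 0. A highest score of 2 with $s=6$ would give the same distribution.

**Theorem 1.** *Let $k=1$ and $0<\varepsilon,\delta\le1/2$. For every $n$, the ranked problem has an $(\varepsilon,\delta)$-protocol of cost $O(2^{m+q}\varepsilon^{-1}\log(1/\delta))$, and the strict problem has an $(\varepsilon,0)$-protocol of cost $O(q2^m\varepsilon^{-1})$.*

*Proof.* In Protocol 1 the messages are uniform subject to their exclusive-or. If $v$ is the highest score, this exclusive-or is uniform through block $v+2^qs$ and zero afterwards. That block is zero with probability at most $\delta$, which gives correctness. The highest scores of two inputs with the same result differ by $2^qj$ with $|j|<2^m$. Their distributions of $v+2^qs$, and hence their views, are within distance $2^m/G\le\varepsilon$.

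For the strict problem use $2^m+G$ blocks of $q+1$ bits. A site whose nearest record is $(d,c)$ writes $(1,c)$ in block $2^m-1-d+s$, uniform blocks before it and zeros after it. On an admissible input, the combined vector has the same distribution as the vector of the unique nearest site. Its last nonzero block gives the class, and privacy follows as before. $\square$

### 3.2 The Cost of Selection

The feature of selection that we need is that one close record decides the result against any number of farther ones. We state it for an arbitrary function of the sites' inputs.

A *ladder of height $T\ge1$ and width $g\ge1$* consists of two inputs $\bot,\top$ and sets of inputs $V_1,\dots,V_T$, each of size $2^g$, with the following properties.

- **(L1)** Suppose one site holds $a\in V_t$, and each other site holds $\bot$ or a member of $V_1\cup\dots\cup V_{t-1}$. Then the input is admissible, and $t$ and the result determine $a$.
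- **(L2)** Suppose one site holds $\top$, and each other site holds $\bot$ or a member of $V_1\cup\dots\cup V_T$. Then the input is admissible, and all such inputs have the same result.

For strict 1-nn classification, $V_t$ can be the set of all records at the $t$-th of a decreasing sequence of distances.

We will place a pool of sites on each rung $V_t$, with much smaller pools on higher rungs. One further site, the *test site*, holds $\bot$. Going down the ladder, we *open* each pool by revealing its inputs and the messages it would have sent on $\bot$. We show that each opening reveals about $g$ new bits of the test site's message.

**Theorem 2.** *If a function has a ladder of height $T$ and width $g$, and $n\ge2^{64T^2}$, then every $(1/100,1/100)$-protocol for it has cost at least $gT/4$.*

*Proof.* Assume that $S_n$ has the shortest message, and let $\lambda$ be the average length of the other $n-1$ messages. Then $\ell_n\le\lambda$ and $L\ge\lambda/2$. We suppose that $\lambda\le gT/2$ and derive a contradiction.

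*The experiment.* Choose a uniform permutation $\pi$ of $\{1,\dots,n-1\}$ and uniform inputs $X_j^t\in V_t$ for all $j<n$ and $t\le T$. These choices are independent of each other and of $\omega$. Using the same $\omega$ throughout, put

$$K=A_n(\bot),\qquad Z_j=A_{\pi(j)}(\bot),\qquad R_j^t=A_{\pi(j)}(X_j^t).$$

All entropies below are conditioned on $(\pi,\sigma)$. Each of $K$, $Z_j$ and $R_j^t$ has entropy at most $\lambda$.

The joint entropy of any family of the variables $K,Z_j,X_j^t,R_j^t$ is unchanged when a fixed permutation $\tau$ is applied to the indices $j$. Indeed, $\pi\circ\tau$ is uniform, conditioning on it is the same as conditioning on $\pi$, and permuting the $X_j^t$ preserves their distribution. We refer to this as *symmetry*.

Let $\beta=2^{30T}$ and $a_t=\beta^{2(T-t)+1}$. Take disjoint pools of indices $J_1,\dots,J_T$ with sizes

$$a_t\le N_t<\beta a_t,$$

and a test index $i$ outside them. There is room, because $T\beta^{2T}\le n-1$. Let $U_t=(Z_j,X_j^t)_{j\in J_t}$ be the information revealed by opening pool $t$. For $0\le t\le T$, let $\Gamma_t$ consist of

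- $K$, and $R_j^s$ for all $s$ and all $j\in J_s$;
- $Z_j$ for every $j\ne i$ that lies in no pool;
- $U_s$ for all $s>t$.

Since $\Gamma_{t-1}=(\Gamma_t,U_t)$, the chain rule gives

$$\sum_{t=1}^T I(Z_i;U_t\mid\Gamma_t)\le H(Z_i)\le\lambda.\tag{1}$$

By symmetry, each term depends only on the sizes $N_1,\dots,N_T$.

*One rung.* Fix $t$ and all pools other than $J_t$. Let $P$ be the set of indices outside those other pools. Let $F$ consist of $K$, the variables $R_j^s$ with $s\ne t$ and $j\in J_s$, and the $U_s$ with $s>t$. We now omit the superscript $t$, and write $Z_J$ for $(Z_j)_{j\in J}$, and similarly $X_J$ and $R_J$. For $J\subseteq P$ of size $N$, define

$$Y_J=(F,R_J,Z_{P\setminus J}),\qquad e(N)=H(Z_J,X_J\mid Y_J),\qquad y(N)=H(X_J\mid Y_J).$$

These functions are well defined by symmetry. Put $w(N)=e(N)/N$, so that

$$0\le w(N)\le\lambda+g\le 3gT/2.\tag{2}$$

*Use of privacy.* The variable $Y_J$ is determined by three pieces of data:

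1. the inputs $X_j^s$ with $s\ne t$ and $j\in J_s$;
2. the messages of $S_1,\dots,S_{n-1}$ when $J$ and the pools below $t$ use their random inputs and all other indices use $\bot$;
3. $K$ and the messages $R_j^s$ with $s>t$ and $j\in J_s$.

The first piece is independent of $X_J$. Fix it and $\pi$. The second piece, together with $\sigma$, is part of the view on an input in which $S_n$ holds $\top$. By (L2) and Lemma 1, it has at most $gN/100$ bits of information about $X_J$. The third piece has entropy at most $\lambda(1+\sum_{s>t}N_s)\le\lambda Ta_t/\beta$. For $N\ge a_t$ we conclude that

$$\frac{y(N)}N\ge0.99g-\frac{gT^2}{2\beta}\ge0.98g.\tag{3}$$

*Use of correctness.* Now take $J=J_t$, $N=N_t$ and $J'=J\cup\{i\}$. Then

$$Y_J=(\Gamma_t,Z_i),\qquad Y_{J'}=(\Gamma_t,R_i).$$

The pair $(U_t,Y_{J'})$ contains all $n$ messages for the input in which the test site holds $X_i$, the pools below $t$ hold their random inputs, and everyone else holds $\bot$. By (L1) and Fano's inequality,

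$$H(X_i\mid U_t,Y_{J'})\le h(1/100)+g/100\le0.1g.\tag{4}$$

*Use of symmetry.* Expand $H(Z_{J'}\mid X_{J'},Y_{J'})=e(N+1)-y(N+1)$ by the chain rule. Each of the $N+1$ terms is at least the entropy of its $Z_j$ given $X_{J'}$, $Y_{J'}$ and all the other members of $Z_{J'}$. By symmetry these entropies are equal. Taking $j=i$ gives

$$H(Z_i\mid X_i,U_t,Y_{J'})\le\frac{e(N+1)-y(N+1)}{N+1}.\tag{5}$$

We can now bound a term of (1):

$$\begin{aligned}
I(Z_i;U_t\mid\Gamma_t)&=H(U_t\mid\Gamma_t)-e(N)\\
&\ge H(U_t\mid Y_{J'})-e(N)\\
&=e(N+1)-H(Z_i,X_i\mid U_t,Y_{J'})-e(N)\\
&\ge\frac N{N+1}\,e(N+1)-e(N)+\frac{y(N+1)}{N+1}-0.1g\\
&\ge N\bigl(w(N+1)-w(N)\bigr)+0.88g.
\end{aligned}\tag{6}$$

The fourth line uses (4) and (5), and the last uses (3).

*Choosing the sizes.* The first term on the right of (6) may be negative, but it telescopes under harmonic weights. Choose the sizes independently, with

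$$\Pr[N_t=N]=\frac1{N\Lambda_t}\quad(a_t\le N<\beta a_t),\qquad \Lambda_t=\sum_{N=a_t}^{\beta a_t-1}\frac1N\ge\ln\beta\ge20T.$$

Once the other sizes are fixed, so is the function $w$. By (2), the expectation of that term over $N_t$ is

$$\frac{w(\beta a_t)-w(a_t)}{\Lambda_t}\ge-\frac{3gT/2}{20T}=-0.075g.$$

Every term of (1) therefore has expectation at least $0.8g$. This gives $\lambda\ge0.8gT$, a contradiction. $\square$

The proof uses privacy only between inputs in which every site stays on the same rung. For strict classification, the bound therefore holds even if $C$ may learn every distance and only the classes are protected.

### 3.3 The Cost of Voting

We now make selection trivial by giving exactly $k$ sites a record at distance zero. We group the classes into pairs and arrange a close contest within each pair. A few sites, the *readers*, can lift any pair above the rest and test its margin. All their possible messages together reveal most of the information in the margins, but little about how a typical site voted. We show that if one typical message is removed, most of the information about the margins disappears with it.

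**Theorem 3.** *Let $k\le n$ and $p$ be odd positive integers with $2p\le2^q$. Let $D=2^b$ for an integer $b\ge1$, and assume $k\ge(100pD^2)^2$. Every $(1/(50D),1/100)$-protocol for the strict problem has cost at least $pb/4$, even if each site holds exactly one record.*

*Proof.* Suppose $L<pb/4$.

*The experiment.* Give distance 0 to the $k$ sites with the shortest messages, and give every other site a fixed record at distance 1. Of the $k$ sites, the $3D$ with the shortest messages are the readers. The other $v=k-3D\ge k/2$ are the *voters*. The readers' lengths sum to at most $3DL$, and the voters' average length is at most $2L$.

Name $2p$ of the classes $(j,0)$ and $(j,1)$, for $1\le j\le p$. Since $v-p(D-1)$ is even, we can write it as $2\sum_ju_j$ with every $u_j\in\{u,u+1\}$ for some integer $u$. The assumption on $k$ gives $u\ge v/(4p)$. For $w\in\{0,\dots,D-1\}^p$, consider the tally with

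$$u_j+w_j\ \text{ votes for }(j,1),\qquad u_j+D-1-w_j\ \text{ votes for }(j,0).$$

Let $W$ be a uniform choice of $w$. Let $X=(X_1,\dots,X_v)$ be a uniform assignment of classes to the voters with that tally.

Let $M$ consist of $\sigma$ and the messages of all sites other than the readers. Let $K$ list the message of every reader for each of the $2p$ classes, all under the same $\omega$. Its length is at most $6pDL\le p^2D^2$, since $b\le D/2$. Put $Y=(M,K)$, and let $Y_{-i}$ be $Y$ without the message of voter $i$.

*Use of correctness.* For $1\le\theta<D$, let $2D-\theta$ readers vote for $(j,1)$ and $D+\theta$ readers vote for $(j,0)$. These classes then receive

$$u_j+2D+(w_j-\theta)\qquad\text{and}\qquad u_j+2D-1-(w_j-\theta)$$

votes, while every other class receives at most $u+D$. The winner is unique, and it is $(j,1)$ exactly when $w_j\ge\theta$. The view for each such input is contained in $Y$.

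Given the more significant bits of $W_j$, its next bit is the answer to one of these comparisons. Fano's inequality and the chain rule yield

$$I(W;Y)\ge pb\,(1-h(1/100))\ge0.9pb.\tag{7}$$

*Use of privacy.* In this step we condition on $W=w$. If all readers vote for $(1,1)$, that class wins for every $X$. The distributions of $M$ for the different assignments are thus pairwise within $\varepsilon=1/(50D)$.

Let $\tilde M$ have one of these distributions and be independent of $X$. Generate $\tilde K$ from $(X,\tilde M)$ using the conditional distribution of $K$ given $(X,M)$, taking a fixed value where that distribution is undefined. For $\tilde Y=(\tilde M,\tilde K)$, the pairs $(X,Y)$ and $(X,\tilde Y)$ are within distance $\varepsilon$, and $I(X;\tilde Y)\le p^2D^2$.

The number of assignments with the given tally is at least $(v+1)^{-2p}2^{vH(X_1)}$, by the standard estimate for type classes [15, Theorem 11.1.3]. Hence

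$$\sum_iI(X_i;\tilde Y)\le\sum_iH(X_i)-H(X)+I(X;\tilde Y)\le2p\log k+p^2D^2\le\frac v{500D^2}.$$

The last step uses $p\le\sqrt k/(100D^2)$, $v\ge k/2$, and $\log k\le0.044\sqrt k$ for $k\ge160000$.

Let $\Delta_i(w,c)$ be the distance between the distributions of $Y$ given $(W=w,X_i=c)$ and given $W=w$. Then $\sum_c\Pr[X_i=c\mid W=w]\,\Delta_i(w,c)$ is the distance of $(X_i,Y)$ from the product of its marginals. Replacing $Y$ by $\tilde Y$ changes this distance by at most $2\varepsilon$. By Pinsker's inequality and concavity of the square root, its average over $i$ is at most

$$2\varepsilon+\sqrt{\frac1{1000D^2}}\le\frac{0.075}D.$$

Each of the $2p$ classes has probability at least $u/v\ge1/(4p)$. So for every $w$,

$$\frac1v\sum_i\sum_c\Delta_i(w,c)\le\frac{0.3p}D.\tag{8}$$

*Removing one message.* Suppose $w_j<D-1$, and let $w'$ be $w$ with $w_j$ increased by one. The conditions

$$W=w,\ X_i=(j,0)\qquad\text{and}\qquad W=w',\ X_i=(j,1)$$

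give the other voters the same distribution, and so give $Y_{-i}$ the same distribution. The distributions of $Y_{-i}$ given $W=w$ and given $W=w'$ are therefore within $\Delta_i(w,(j,0))+\Delta_i(w',(j,1))$.

Fix all coordinates $w_{-j}$ other than $w_j$. By the triangle inequality, the $D$ distributions of $Y_{-i}$ obtained by varying $w_j$ are pairwise within

$$\eta_{ij}(w_{-j})=\sum_{w_j=0}^{D-1}\bigl(\Delta_i(w,(j,0))+\Delta_i(w,(j,1))\bigr).$$

The coordinates of $W$ are independent, so Lemma 1 gives

$$I(W;Y_{-i})\le\sum_jI(W_j;Y_{-i}\mid W_{-j})\le b\sum_j\mathbb E\,\eta_{ij}(W_{-j})=bD\;\mathbb E\sum_c\Delta_i(W,c).$$

By (8), the average of this over $i$ is at most $0.3pb$. The message of voter $i$ has length at least $I(W;Y)-I(W;Y_{-i})$. By (7), the voters' average length is then at least $0.6pb$. It is also at most $2L<0.5pb$, a contradiction. $\square$

Here privacy was used only between inputs with the same tally. The bound holds even if $C$ may learn all the records and only their *sources* are protected.

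## 4 Communication Cost Analysis

In the insecure protocol a site sends $m+q$ bits for each of at most $k$ records. We first compare this with the cost of private selection.

**Corollary 1.** *Let $m\ge2$, $n\ge2^{64}$ and $T_n=\lfloor\sqrt{\log n}/8\rfloor$. For any $k$, if sites may hold $k$ records, every $(1/100,1/100)$-protocol has*

$$L\ge\frac q4\min\{2^m-2,\,T_n\}\quad\text{(strict)},\qquad L\ge\frac14\min\{2^{m+q-1}-2,\,T_n\}\quad\text{(ranked)}.$$

*For $k=1$, the optimal cost is $\Theta(q2^m)$ for the strict problem when $\log n\ge4^{m+3}$, and $\Theta(2^{m+q})$ for the ranked problem when $\log n\ge4^{m+q+2}$.*

*Proof.* Let each site hold $k$ copies of one record. For the strict problem, take $\bot=(2^m-1,0)$ and $\top=(0,0)$, and let $V_t$ contain the $2^q$ records at distance $2^m-1-t$. This is a ladder of height $2^m-2$ and width $q$.

For the ranked problem, let $\bot$ and $\top$ have the lowest and highest scores, and let $V_t$ contain the scores $2t$ and $2t+1$. These two scores have different classes, so we get a ladder of height $2^{m+q-1}-2$ and width 1.

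Keep at most $T_n$ rungs and apply Theorem 2. The upper bounds come from Theorem 1. $\square$

The protocol of [1] makes all distances distinct by adding low-order bits. The strict bound survives this. A symbol of the ladder may stand for different records at different sites, so we can reserve $\lceil\log nk\rceil$ bits to number the records and use the other bits for the rungs. For example, with $k=1$, $m=2\lceil\log n\rceil$, $q=\lceil\log n\rceil$ and distinct distances, privacy raises the cost from $O(\log n)$ to $\Omega(\log^{3/2}n)$.

For voting, the gap is polynomial in $n$.

**Corollary 2.** *Let $k\le n$ be odd and sufficiently large, and let each site hold one record. Every $(1/100,1/100)$-protocol has cost $\Omega(\min\{2^q,\sqrt k\})$. For fixed $\gamma>0$ and $2^q\le k^{1/2-\gamma}$, every $(k^{-\gamma},1/100)$-protocol has cost $\Omega(2^q\log k)$.*

*Proof.* Apply Theorem 3. For the first claim take $D=2$, and let $p$ be the largest odd integer not exceeding $\min\{2^{q-1},\sqrt k/400\}$. For the second, let $p$ be the largest odd integer not exceeding $2^{q-1}$, and let $D$ be the largest power of two not exceeding $k^{\gamma/3}$. $\square$

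Take $k=n$ odd, $m=1$ and $q=\lceil\frac12\log n\rceil$. All the data together occupy $O(n\log n)$ bits, but a private protocol sends $\Omega(n^{3/2})$.

For $k=n$ there is also a familiar protocol in which each site sends the indicator vector of its class, masked by shares of zero modulo $n+1$. It costs $2^q\lceil\log(n+1)\rceil$ bits and reveals exactly the tally. By the remark after Theorem 3, it is optimal up to a constant factor among protocols allowed to reveal the tally, in the range of the second claim. We do not have a matching upper bound when only the winner may be revealed.

Finally, suppose the sites talk to one another before writing to $C$, as they do in [1]. This helps selection only to the extent that it spreads each input over many sites.

**Corollary 3.** *Suppose that in each of $r$ preliminary rounds, following a fixed pattern, every site exchanges private messages with at most $\nu$ other sites. Each site then sends at most $\ell$ bits to $C$, which sends nothing. Put $\mu=(\nu+1)^r$. If the function has a ladder of height $T$ and width $g$, both errors are at most $1/100$, and $n\ge\mu^22^{64T^2}$, then $\mu\ell\ge gT/4$.*

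*Proof.* Each input can affect at most $\mu$ final messages, and each final message depends on at most $\mu$ inputs. A greedy choice gives at least $n/\mu^2$ sites whose sets of affected messages are disjoint. Fix all other inputs to $\bot$. Regard the messages affected by a chosen site as that site's single message, and add the remaining final messages to $\sigma$. This is a one-round protocol of cost at most $\mu\ell$ for a function with the same ladder, and Theorem 2 applies. $\square$

In particular, suppose such protocols solve the ranked problem for every $n$, with each site sending and receiving at most $B$ bits in total, where $r$ and $B$ do not depend on $n$. Then $\nu,\ell\le B$, and so $(B+1)^{r+1}=\Omega(2^{m+q})$. With a constant number of rounds, the load on a site remains exponential in the length of a record.

## 5 Conclusions

For one-round protocols with information-theoretic privacy, the closing question of [1] has a positive answer. Private $k$-nn classification can require exponentially more communication from a site than sending its data in the clear. Selection and voting each force this separately, and a small constant error does not remove it.

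The results have limits. They do not cover computational privacy or a receiver that talks back to the sites. The selection bound is tight only for an astronomically large number of sites, and we do not know whether its $\sqrt{\log n}$ term can be replaced by a power of $n$. The voting bound needs only polynomially many sites, but stops growing at about $\sqrt k$ classes. Determining the cost beyond these two ranges remains open.
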